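# Sharp Bounds on the Effect of Computational Errors in Fixed-Point and Splitting Algorithms in Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** Suppose that a non-expansive mapping has a fixed point within distance $D$ of the starting point, and that each of its values is computed with an unknown error of norm at most $\delta\le D/2$. We introduce a parameter-free mean value iteration whose best iterate, after a number of steps polynomial in $D/\delta$, has residual $O(\delta\log^{\gamma}(D/\delta))$. Here $\gamma=1/p-1/q$ in a $p$-uniformly smooth and $q$-uniformly convex space, and $\gamma=1$ in an arbitrary Banach space. Each of these classes contains a space in which no method that forms linear combinations of the computed values can guarantee a residual of smaller order, however long it runs. The lower bound extends to deterministic methods that know the norm only through finitely many of its values. If $\gamma>0$, then errors of small relative size $\alpha$ limit the attainable residual, in the same sense, to $D\exp(-\Theta(\alpha^{-1/\gamma}))$. We apply the results to zeros of sums of operators and to approximately non-expansive mappings.

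**Keywords:** computational error; mean value iteration; non-expansive mapping; splitting algorithm; uniform convexity; uniform smoothness

**MSC:** 47H06; 47H09; 47J26; 46B20

## 1. Introduction—Preliminaries

Throughout, $X$ is a real Banach space, $C$ is a non-empty convex subset of $X$, and $\log$ is the natural logarithm. A mapping $S:C\to C$ is *non-expansive* if $\|Sx-Sx'\|\le\|x-x'\|$ for all $x,x'\in C$. The *residual* of a point $x$ is $\|x-Sx\|$.

For $a,b\in X$ and $r\ge1$, put
$$\mu_r(a,b)=\Big(\frac{\|a+b\|^r+\|a-b\|^r}{2}\Big)^{1/r}.$$
Let $1<p\le2\le q<\infty$ and $K\ge1$. We say that $X$ is *of class* $(p,q,K)$ if
$$\big(\|a\|^q+K^{-q}\|b\|^q\big)^{1/q}\le\mu_q(a,b)\le\big(\|a\|^p+K^p\|b\|^p\big)^{1/p},\qquad\forall a,b\in X.\tag{1}$$
This holds for some $K$ exactly when $X$ is $p$-uniformly smooth and $q$-uniformly convex; see [1] and Lemma 1 below. Hilbert spaces are of class $(2,2,1)$. For $L^r$ and $\ell^r$ with $1<r<\infty$, one may take $p=\min\{r,2\}$ and $q=\max\{r,2\}$.

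A set-valued operator $B$ on $X$ is *accretive* if $\|x-x'\|\le\|x-x'+r(w-w')\|$ whenever $w\in Bx$, $w'\in Bx'$ and $r>0$. It is *$m$-accretive* if, in addition, its resolvents $J_r=(I+rB)^{-1}$ are defined everywhere. In a Hilbert space, these are the monotone and the maximally monotone operators.

Fixed points and zeros are usually approximated by the iterations of Mann [2] and Halpern [3], by the proximal point algorithm [4], or by splitting methods such as that of Tseng [5]. The classical convergence theorems allow summable computational errors. In an actual computation, however, the errors usually stay at some level $\delta$, and one wants to know how small the residual can then be made.

Kutbi, Latif and Qin [6] studied the following version of Tseng's method in a Hilbert space, with $A$ monotone and Lipschitz continuous:
$$\begin{cases}y_n=J_{r_n}(x_n-r_nAx_n-e_n),\\ x_{n+1}=\alpha_nx_n+(1-\alpha_n)S\,Proj_C(y_n-r_nAy_n+r_nAx_n+e_n).\end{cases}$$
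If $z$ is both a fixed point of $S$ and a zero of $A+B$, then summing their basic estimate gives
$$\sum_{n<N}\|x_n-y_n\|^2\le \mathrm{const}\cdot\Big(\|x_0-z\|^2+\sum_{n<N}\|e_n\|^2\Big).\tag{2}$$
Thus the errors do not accumulate in the residual. This depends on the inner product and on a special form of error: only $Ax_n$ is perturbed, and that value is used twice with opposite signs. We ask what remains of (2) when every evaluation is inexact and the space is not a Hilbert space.

Several estimates are known for errors of norm at most $\delta$ and an initial distance $D$. The bound of Bravo, Cominetti and Pavez-Signé [7] for the Krasnosel'skii–Mann iteration leads to a residual of order $\sqrt{D\delta}$. Le, Mordukhovich and Théra [8] treated proximal and Tseng algorithms with nonsummable errors in Hilbert spaces. The closest result is due to Lee [9]. In any normed space, the errors contribute at most $4\sum_{i<N}\|e_i\|/(N-i+2)$ to the residual of his dual Halpern iteration, which leads to the order $\delta\log(D/\delta)$. We know of no earlier result showing that a logarithmic loss is necessary. For relative errors, Vasin et al. [10] showed that the extragradient method for strongly monotone equations tolerates a level that depends on the condition number.

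In this paper, we show that an inequality of the form (2) holds for arbitrary errors with the factor $(\log N)^{\gamma}$, where $\gamma=1/p-1/q$ in spaces of class $(p,q,K)$ and $\gamma=1$ in general (Theorem 1). One iteration achieves this in all spaces, with no knowledge of $p$, $q$, $D$ or $\delta$. In $L^r$, for example, $\gamma=|1/r-1/2|$. We then show that, for every pair $(p,q)$ and for general Banach spaces, this loss is unavoidable for linear and black-box methods (Theorem 2 and Corollary 2). In particular, there are uniformly convex and uniformly smooth spaces in which no linear method tolerates any fixed positive level of relative error.

Several ideas come from elsewhere. Our weights imitate a fractional difference, as in the theory of subordinated operators [11] and of Volterra equations with accretive nonlinearities [12]. Inequalities (10) and (11) below are versions of Pisier's martingale inequalities [13]. The lower bound combines lacunary multipliers, familiar from the linear counterexamples in [14,15], with Calderón's product of lattices [16] and the standard passage from lattice convexity to uniform convexity [17, Section 1.f].

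We need three lemmas. The first is the two-point hypercontractive inequality.

**Lemma 1** ([17, Section 1.e])**.** *If $1<r\le s<\infty$, then $\mu_s(a,b)\le\mu_r\big(a,\sqrt{(s-1)/(r-1)}\,b\big)$ for all vectors $a,b$ of a normed space.*

**Lemma 2.** *In a space of class $(p,q,K)$, the function $\varphi=\|\cdot\|^q/q$ is differentiable, $\langle u,\varphi'(u)\rangle=\|u\|^q$, $\|\varphi'(u)\|=\|u\|^{q-1}$, and*
$$\|\varphi'(u)-\varphi'(v)\|\le K_1\max\{\|u\|,\|v\|\}^{q-p}\|u-v\|^{p-1},$$
*where $K_1$ depends only on $p,q,K$.*

**Proof.** For $\|a\|\le1$ and $\|b\|\le4$, (1) gives $\varphi(a+b)+\varphi(a-b)-2\varphi(a)\le K'\|b\|^p$ with $K'=K'(p,q,K)$. Hence every subgradient $\xi$ of $\varphi$ at $a$ satisfies
$$0\le\varphi(a+b)-\varphi(a)-\langle b,\xi\rangle\le K'\|b\|^p.$$
Together with homogeneity, this proves differentiability, and the two identities are standard. Let $\|u\|,\|v\|\le1$ and $\|h\|=\|u-v\|=t>0$. Expanding $\varphi(v+h)$ and $\varphi(v)$ at $u$, we get
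$$\langle h,\varphi'(v)\rangle\le\varphi(v+h)-\varphi(v)\le\langle h,\varphi'(u)\rangle+K'(2t)^p.$$
Thus $\|\varphi'(u)-\varphi'(v)\|\le2^pK't^{p-1}$, and homogeneity completes the proof. □

**Lemma 3.** *There exist constants $\ell\ge1$ and $c_0\in(0,1]$ and an $\ell$-Lipschitz mapping $U$ of the separable infinite-dimensional Hilbert space $H$ into its closed unit ball such that $\|v-Uv\|\ge c_0$ for all $v\in H$.*

**Proof.** By the theorem of Lin and Sternfeld [18], the closed unit ball has a Lipschitz self-mapping $U_0$ with $c_0=\inf\|v-U_0v\|>0$. Put $U=U_0\Pi$, where $\Pi$ is the metric projection onto the ball. Since $\Pi$ is non-expansive and fixes $Uv$, we have $\|v-Uv\|\ge\|\Pi v-U_0\Pi v\|\ge c_0$. □

## 2. Main Results

The upper bounds cover two cases.

- **Case I:** $X$ is of class $(p,q,K)$, and $\gamma=1/p-1/q$.
- **Case II:** $X$ is arbitrary, $q=2$, and $\gamma=1$.

**Theorem 1.** *Let $S:C\to C$ be a non-expansive mapping with a fixed point $z$. Put $\pi_j=\frac13(\frac23)^j$, and let $\{x_n\}$ be generated by*
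$$\begin{cases}x_0\in C,\qquad y_n=x_0\quad(n<0),\\ y_n=Sx_n+e_n\quad(n\ge0),\\ x_n=\sum_{j=0}^{\infty}\pi_j\,y_{n-2^j}\quad(n\ge1),\end{cases}\tag{3}$$
*where the errors $e_n$ are arbitrary subject to $y_n\in C$. Then, in Cases I and II and for every $N\ge2$,*
$$\Big(\sum_{n=0}^{N-1}\|x_n-Sx_n\|^q\Big)^{1/q}\le\Lambda(\log N)^{\gamma}\bigg(\|x_0-z\|+\Big(\sum_{n=0}^{N-1}\|e_n\|^q\Big)^{1/q}\bigg).\tag{4}$$
*The constant $\Lambda\ge1$ depends only on $p,q,K$ in Case I and is absolute in Case II.*

**Proof.** After a translation, $z=0$. Errors with index $n\ge N$ do not affect (4), so we set them equal to zero. Then $\{x_n\}$ is bounded, because $\|y_n\|\le\sup_{k<n}\|y_k\|+\|e_n\|$.

*Step 1. An equation in a sequence space.* Put $m=\lceil\log_2N\rceil$ and $\kappa=2^{-2^{-m}}$. Let $Y$ be the space of two-sided sequences $f$ in $X$ for which
$$|f|=\Big(\sum_{n\in\mathbb Z}\kappa^{qn}\|f_n\|^q\Big)^{1/q}<\infty.$$
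Define commuting operators on $Y$ by
$$(R_jf)_n=f_{n-2^j},\qquad\Delta_j=I-R_j,\qquad P=\sum_{j\ge0}\pi_jR_j.$$
Then $|R_jf|=\kappa_j|f|$, where $\kappa_j=2^{-2^{j-m}}$.

Let $x,w,e,f\in Y$ vanish for $n<0$, and let their entries for $n\ge0$ be $x_n$, $Sx_n$, $e_n$ and $\tau_nx_0$, where $\tau_n=\sum_{2^j>n}\pi_j$. Then (3) reads
$$x=Pw+\eta,\qquad\eta=Pe+f.$$
We have $\tau_0=1$ and $\tau_n=(2/3)^k$ for $2^{k-1}\le n<2^k$. Hence $\sum_n\tau_n^2=5$, and
$$|\eta|\le\sqrt5\,\|x_0\|+\Big(\sum_{n=0}^{N-1}\|e_n\|^q\Big)^{1/q}.$$
Since $\kappa^n\ge1/2$ for $0\le n<N$, and $m\le3\log N$, it suffices to prove that
$$|x-w|\le\mathrm{const}\cdot m^{\gamma}|\eta|.\tag{5}$$

As $S0=0$, the relation $w_n=Sx_n$ holds for all $n\in\mathbb Z$. Therefore
$$|w|\le|x|,\qquad|\Delta_jw|\le|\Delta_jx|\quad(j\ge0).\tag{6}$$
Put $b_j=\pi_j|\Delta_jx|$. Since $\kappa_j\le1/2$ for $j\ge m$ and $\sum_{j\ge m}\pi_j=3\pi_m$, the norm of $P$ is at most $1-\frac32\pi_m$. Thus $\pi_m|x|\le\frac23|\eta|$, and
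$$\sum_{j\ge m}b_j\le6\pi_m|x|\le4|\eta|.\tag{7}$$
Moreover,
$$x-w=\eta-g,\qquad\text{where }g=\sum_{j\ge0}\pi_j\Delta_jw.\tag{8}$$

*Step 2. Comparison of consecutive scales.* Since $R_j^2=R_{j+1}$ and $\pi_j\ge\pi_{j+1}$, we can write
$$P=Q_j+\pi_{j+1}R_j(I+R_j),$$
where $Q_j$ is a combination of shifts with nonnegative coefficients of sum $1-2\pi_{j+1}$. Using $(I+R_j)\Delta_j=\Delta_{j+1}$ and (6), we obtain
$$|\Delta_jx-\Delta_j\eta|=|P\Delta_jw|\le(1-2\pi_{j+1})|\Delta_jx|+\pi_{j+1}|\Delta_{j+1}x|.$$
Equivalently,
$$\tfrac43b_j-b_{j+1}\le|\Delta_jx|-|\Delta_jx-\Delta_j\eta|.\tag{9}$$
The right-hand side is at most $2|\eta|$, and $\{b_j\}$ is bounded. Hence $\sup_jb_j\le6|\eta|$. By (6)–(8), $|x-w|\le(6m+5)|\eta|$. This proves (5) in Case II.

From now on, we are in Case I. The space $Y$ is then also of class $(p,q,K)$. Indeed, the left inequality in (1) passes to $Y$ by summation, and the right one by Minkowski's inequality with exponent $q/p$.

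*Step 3. Moving averages.* Put
$$M_0=I,\qquad M_{i+1}=\tfrac12(I+R_i)M_i,\qquad G_i=M_i-M_{i+1}=\tfrac12\Delta_iM_i.$$
Each $M_i$ has norm at most one. For $h\in Y$, the sum and the difference of $M_{i+1}h$ and $G_ih$ are $M_ih$ and $R_iM_ih$. Hence (1) gives
$$|M_{i+1}h|^q+K^{-q}|G_ih|^q\le|M_ih|^q,\qquad\kappa_i^p|M_ih|^p\le|M_{i+1}h|^p+K^p|G_ih|^p.$$
Iterating these inequalities and using $\prod_{i<m}\kappa_i\ge1/2$, we get
$$\sum_{i\ge0}|G_ih|^q\le K^q|h|^q,\tag{10}$$
$$|h|\le2|M_mh|+2K\Big(\sum_{i<m}|G_ih|^p\Big)^{1/p}.\tag{11}$$

By induction, $\Delta_j=2^jM_j\Delta_0$, so that $M_i\Delta_j=2^{j-i}M_j\Delta_i$. The operator $\frac12M_i\Delta_j$ therefore has norm at most $\min\{1,2^{j-i}\}$. Since $G_i\Delta_j=\frac12M_i\Delta_j\Delta_i$, it follows from (6) that
$$|G_ig|\le b_i\sum_{j\ge0}(2/3)^{j-i}\min\{1,2^{j-i}\}\le6b_i.$$
In the same way, using (7),
$$|M_mg|\le\sum_{j<m}\pi_j2^{j-m}|\Delta_mw|+\sum_{j\ge m}b_j\le3b_m+4|\eta|\le16|\eta|.$$
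Put $\beta=(\sum_{j<m}b_j^q)^{1/q}$. By (8), (11) and Hölder's inequality,
$$|x-w|\le33|\eta|+12K\,m^{1/p-1/q}\beta.\tag{12}$$

*Step 4. A bound for $\beta$ independent of $m$.* Let $\varphi=|\cdot|^q/q$ and $u_j=\pi_j\Delta_jx$, so that $|u_j|=b_j$. By Lemma 2,
$$\langle\Delta_jx,\varphi'(u_j)\rangle=b_j^{q-1}|\Delta_jx|,\qquad\langle\Delta_jx-\Delta_j\eta,\varphi'(u_j)\rangle\le b_j^{q-1}|\Delta_jx-\Delta_j\eta|.$$
Multiply (9) by $b_j^{q-1}$ and sum over $j<m$. Since $\sum_{j<m}b_j^{q-1}b_{j+1}\le\beta^{q-1}(\beta+b_m)$, we find that
$$\tfrac13\beta^q\le4|\eta|\beta^{q-1}+\sum_{j<m}\langle\Delta_j\eta,\varphi'(u_j)\rangle.\tag{13}$$

Put $d_i=|G_i\eta|$ and $h_{ij}=\frac12\Delta_jM_i\eta$. From $M_i=M_j+\sum_{k=i}^{j-1}G_k$ for $i\le j$, we obtain
$$\Delta_j\eta=2G_j\eta+\sum_{i<j}\Delta_ih_{ij},\qquad|h_{ij}|\le d_i+\dots+d_j.\tag{14}$$
Differentiating $\varphi(R_i(u+th))=\kappa_i^q\varphi(u+th)$ at $t=0$ gives $\langle R_ih,\varphi'(R_iu)\rangle=\kappa_i^q\langle h,\varphi'(u)\rangle$. Consequently,
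$$\langle\Delta_ih,\varphi'(u)\rangle=(1-\kappa_i^q)\langle h,\varphi'(u)\rangle+\langle R_ih,\varphi'(R_iu)-\varphi'(u)\rangle.$$
For $i<j<m$, we have
$$1-\kappa_i^q\le q2^{i-j},\qquad|R_iu_j|\le b_j,\qquad|u_j-R_iu_j|=\pi_j|\Delta_j\Delta_ix|\le2(2/3)^{j-i}b_i.$$
Put $\rho=(2/3)^{p-1}\in(1/2,1)$. Lemma 2 and the inequality $b_j^{q-p}b_i^{p-1}\le b_i^{q-1}+b_j^{q-1}$ now give
$$\langle\Delta_ih_{ij},\varphi'(u_j)\rangle\le(q+2K_1)\rho^{j-i}(d_i+\dots+d_j)\big(b_i^{q-1}+b_j^{q-1}\big).$$

By (10), $(\sum_i d_i^q)^{1/q}\le K|\eta|$. Insert (14) into (13), and apply Hölder's inequality for each fixed value of $l=j-i$. This yields
$$\tfrac13\beta^q\le\Big(4+2K+2K(q+2K_1)\sum_{l\ge1}(l+1)\rho^l\Big)|\eta|\,\beta^{q-1}.$$
Hence $\beta\le\mathrm{const}\cdot|\eta|$, and (5) follows from (12). □

**Corollary 1.** *In Theorem 1, let $\|x_0-z\|\le D$ and put $r_N=\min_{0\le n<N}\|x_n-Sx_n\|$.*

*(i) If $\|e_n\|\le\delta$ for all $n$, where $0<2\delta\le D$, and $N=\lceil(D/\delta)^q\rceil$, then*
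$$r_N\le2\Lambda(q+1)^{\gamma}\,\delta\log^{\gamma}(D/\delta).$$

*(ii) If $\|e_n\|\le\alpha\|x_n-Sx_n\|+\delta$ for all $n$, and $2\Lambda\alpha(\log N)^{\gamma}\le1$, then*
$$r_N\le2\Lambda(\log N)^{\gamma}\big(DN^{-1/q}+\delta\big).$$

*(iii) Let $\gamma>0$. There are $c_1,\alpha_0>0$, depending only on $\Lambda,\gamma,q$, such that errors with $\|e_n\|\le\alpha\|x_n-Sx_n\|$ and $0<\alpha\le\alpha_0$ give $\inf_Nr_N\le D\exp(-c_1\alpha^{-1/\gamma})$.*

**Proof.** For (i), use (4) and $N\le(D/\delta)^{q+1}$. For (ii), move the relative part of the errors to the left-hand side of (4). For (iii), apply (ii) with $\delta=0$ and $N=\lfloor\exp((2\Lambda\alpha)^{-1/\gamma})\rfloor$. If $\alpha$ is small, this gives $r_N\le DN^{-1/(2q)}$. □

In (i), a good iterate can be identified from the computed data: an index $n<N$ minimizing $\|x_n-y_n\|$ has residual at most $r_N+2\delta$.

We turn to the lower bound. The errors will confine the computation to a subspace on which every residual is large.

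**Theorem 2.** *There is an absolute constant $c\in(0,1]$ with the following property. Let $0<2\delta\le D$ and $1<p\le2\le q<\infty$. Put $\gamma=1/p-1/q$ and $K=\max\{\sqrt{q-1},1/\sqrt{p-1}\}$. Then there exist*

- *a Banach space $X$ of class $(p,q,K)$, isomorphic to the separable Hilbert space $H$,*
- *a non-expansive mapping $S:X\to X$ with a fixed point of norm at most $D$,*
- *a closed infinite-dimensional subspace $V\subset X$ and a mapping $\widetilde S:V\to V$,*

*such that*
$$\|\widetilde Sx-Sx\|\le\delta\quad\text{and}\quad\|x-Sx\|\ge c\,\delta\log^{\gamma}(D/\delta),\qquad\forall x\in V.\tag{15}$$
*If $X$ is not required to be of class $(p,q,K)$, then the same statement holds with $\gamma=1$.*

**Proof.** In this proof, the case $\gamma=1$ is included by reading $p=1$ and $q=\infty$. Fix an integer $m\ge1$, and put $\lambda_j=2^{-j}$ for $1\le j\le m$. We write elements of $\mathbb R^{2m}$ as $f=(a,b)$ with $a,b\in\mathbb R^m$. Products, powers and inequalities between such vectors are understood coordinatewise.

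*Step 1. A matrix and a first norm.* Define a nonnegative matrix $W$ by
$$W(a,b)=\Big(\big((1-\lambda_j)a_j+\lambda_jb_j\big)_j,\ \big((1-\lambda_j)b_j\big)_j\Big).$$
Its row and column sums are at most one. Hence $\|Wf\|_s\le\|f\|_s$ for every $s\ge1$. Define a norm by
$$\nu(a,b)=\sup_{t=0,1,2,\dots}\ \sum_{j=1}^m\Big((1-\lambda_j)^t|a_j|+t\lambda_j(1-\lambda_j)^{t-1}|b_j|\Big).$$
For $f\ge0$, the sum under the supremum is the sum of the first $m$ coordinates of $W^tf$. Therefore $\nu(Wf)\le\nu(f)$. For $t\ge1$,
$$\sum_{j=1}^mt\lambda_j(1-\lambda_j)^{t-1}\le2\sum_{j=1}^m\int_{\lambda_j/2}^{\lambda_j}t(1-\lambda)^{t-1}\,d\lambda\le2.$$
It follows that
$$\|a\|_1\le\nu(a,b)\le\|a\|_1+2\|b\|_\infty.\tag{16}$$

*Step 2. An intermediate norm.* If $\gamma=1$, put $\Phi=\nu$. If $\gamma<1$, put
$$\Phi(f)=\inf\big\{\|fg^{-\gamma}\|_q:\ g\in(0,\infty)^{2m},\ \nu(g)\le1\big\}.$$
We claim that $\Phi$ is a norm, nondecreasing in $|f|$, and that
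$$\Phi(Wf)\le\Phi(f)\quad(f\ge0),\tag{17}$$
$$\|a\|_p\le\Phi(a,b)\le2m\|a\|_1+4\|b\|_q.\tag{18}$$
For $\gamma=1$, this is contained in Step 1, so let $\gamma<1$.

The function $\Phi$ is homogeneous and nondecreasing in $|f|$. It vanishes only at zero, because the admissible vectors $g$ form a bounded set. For $f,f'\ge0$, we have
$$\begin{aligned}\Phi\big((f^q+f'^q)^{1/q}\big)^q&\ge\Phi(f)^q+\Phi(f')^q,\\ \Phi\big((f^p+f'^p)^{1/p}\big)^p&\le\Phi(f)^p+\Phi(f')^p.\end{aligned}\tag{19}$$
The first inequality holds because $\Phi(f)^q$ is an infimum of linear functions of $f^q$. For the second, put $\tau=q/p\ge1$. For $F\ge0$,
$$\Phi(F^{1/p})^q=\inf_g\sum_iF_i^{\tau}g_i^{1-\tau}.$$
Each summand is jointly convex in $(F_i,g_i)$, and $g$ ranges over a convex set. The infimum is therefore convex in $F$. Thus $F\mapsto\Phi(F^{1/p})^p$ has convex sublevel sets and is positively homogeneous, so it is subadditive. This proves (19). Since $|tf+(1-t)f'|^p\le t|f|^p+(1-t)|f'|^p$ for $t\in[0,1]$, the set $\{\Phi\le1\}$ is convex, and $\Phi$ is a norm.

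To prove (17), take an admissible $g$ and write $f=g^{\gamma}h^{1-\gamma}$ with $h\ge0$. The vector $Wg$ is admissible too, and Hölder's inequality gives $Wf\le(Wg)^{\gamma}(Wh)^{1-\gamma}$. With $s=q(1-\gamma)=1+q(1-1/p)\ge1$, we get
$$\Phi(Wf)\le\|Wh\|_s^{1-\gamma}\le\|h\|_s^{1-\gamma}=\|fg^{-\gamma}\|_q.$$
Taking the infimum over $g$ proves (17).

By (16), the first $m$ coordinates of an admissible $g$ have sum at most one. The left inequality in (18) follows from this and Hölder's inequality. For the right one, take the admissible $g$ whose first $m$ coordinates equal $1/(2m)$ and whose other coordinates equal $1/4$.

*Step 3. The space.* Let $U,\ell,c_0$ be as in Lemma 3. For $x=(v,s)\in X_m:=H^m\times H^m$, put
$$[x]=\big((\|v_j\|)_j,(\ell\|s_j\|)_j\big)\in\mathbb R^{2m},\qquad\|x\|=\Phi([x]).$$
This norm is equivalent to a Hilbert norm.

Suppose that $\gamma<1$. For $a,b\in H$, Lemma 1 and the parallelogram law give
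$$\mu_q(a,b)\le\big(\|a\|^2+(q-1)\|b\|^2\big)^{1/2}\le\big(\|a\|^p+K^p\|b\|^p\big)^{1/p},$$
$$\mu_p(a,b)\ge\big(\|a\|^2+(p-1)\|b\|^2\big)^{1/2}\ge\big(\|a\|^q+K^{-q}\|b\|^q\big)^{1/q}.$$
We apply these inequalities in each coordinate and use both parts of (19). For $x,y\in X_m$, this gives
$$\mu_q(x,y)\le\Phi\big(([x]^p+K^p[y]^p)^{1/p}\big)\le\big(\|x\|^p+K^p\|y\|^p\big)^{1/p},$$
$$\mu_q(x,y)\ge\mu_p(x,y)\ge\Phi\big(([x]^q+K^{-q}[y]^q)^{1/q}\big)\ge\big(\|x\|^q+K^{-q}\|y\|^q\big)^{1/q}.$$
Hence $X_m$ is of class $(p,q,K)$.

*Step 4. The mappings.* Define
$$S(v,s)=\Big(\big((1-\lambda_j)v_j+U(\lambda_js_j)\big)_j,\ \big((1-\lambda_j)s_j\big)_j\Big).$$
Since $U$ is $\ell$-Lipschitz, $[Sx-Sx']\le W[x-x']$. By (17), $S$ is non-expansive. It fixes the point $z=((2^jU(0))_j,0)$, and $\|z\|\le m2^{m+2}$ by (18).

Let $V=\{(v,v):v\in H^m\}$, and define
$$\widetilde S(v,v)=(v',v'),\qquad v_j'=(1-\lambda_j)v_j+U(\lambda_jv_j).$$
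For $x=(v,v)$, we have $\widetilde Sx-Sx=(0,(U(\lambda_jv_j))_j)$. The first $m$ components of $x-Sx$ are $\lambda_jv_j-U(\lambda_jv_j)$, and each has norm at least $c_0$. By (18),
$$\|\widetilde Sx-Sx\|\le4\ell m^{1/q},\qquad\|x-Sx\|\ge c_0m^{1/p}.\tag{20}$$

Finally, let $m$ be the largest integer with $4^m\le2D/\delta$. Then $m\ge1$ and $m\ge\frac13\log(D/\delta)$. Let $X$ be $X_m$ with its norm multiplied by $\delta/(4\ell m^{1/q})$. In this norm,
$$\|z\|\le\delta m2^m\le\tfrac12\delta4^m\le D,$$
and (20) gives (15) with $c=c_0/(12\ell)$. □

We now specify the methods to which Theorem 2 applies.

A *linear method* starts at $x_0=0$, receives a computed value $y_n$ of $Sx_n$, and chooses $x_{n+1}$ in the linear span of $y_0,\dots,y_n$. The coefficients may be adaptive or random. The Mann, Halpern, Ishikawa, inertial and Anderson iterations are linear methods, as are the method of [9] and (3).

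A *black-box method* is a deterministic procedure on the vector space $H$, which carries an equivalent norm unknown to the procedure. It makes a bounded number of requests, with an arbitrarily large bound, and then outputs a vector. Each request is any vector determined by the earlier answers, and asks for either its norm or a computed value of $S$ at it.

**Corollary 2.** *Let $D,\delta,\gamma$ and $K$ be as in Theorem 2.*

*(i) For the space and mapping of Theorem 2, there are errors of norm at most $\delta$ under which every iterate of every linear method has residual at least $c\delta\log^{\gamma}(D/\delta)$.*

*(ii) For every black-box method, there are an equivalent norm on $H$ (of class $(p,q,K)$ if $\gamma<1$), a non-expansive mapping with a fixed point of norm at most $D$, and errors of norm at most $\delta$, for which the output has residual at least $c\delta\log^{\gamma}(D/\delta)$.*

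**Proof.** For (i), return $y_n=\widetilde Sx_n$. Then all iterates stay in $V$.

For (ii), we maintain a finite-dimensional subspace $F\subset H$ and a linear injection $\Theta:F\to V$, starting from $F=\{0\}$. If a requested vector $x$ is not in $F$, we extend $\Theta$ by sending $x$ to a vector of $V$ outside $\Theta F$. A request for the norm is answered by $\|\Theta x\|$. A request for $Sx$ is answered by $\Theta^{-1}\widetilde S\Theta x$. If $\widetilde S\Theta x\notin\Theta F$, we first extend $\Theta$ by sending some vector outside $F$ to $\widetilde S\Theta x$. The output is treated as one more requested vector.

The final $\Theta$ extends to an isomorphism of $H$ onto $X$, since closed complements of $F$ and $\Theta F$ are both isomorphic to $H$. By (15), the norm $\|\Theta\cdot\|$ and the mapping $\Theta^{-1}S\Theta$ are consistent with all the answers, and the output has the stated residual. □

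**Corollary 3.** *Let $\gamma>0$, $D>0$ and $0<\alpha<1$. Both parts of Corollary 2 hold with errors of norm at most $\alpha\|x-Sx\|$ at each evaluation point $x$, and with the lower bound $D\exp(-(c\alpha)^{-1/\gamma})$.*

**Proof.** Take $\delta=D\exp(-(c\alpha)^{-1/\gamma})\le D/2$. Then (15) gives $\|\widetilde Sx-Sx\|\le\delta\le\alpha\|x-Sx\|$ on $V$. □

**Remark 1.** For linear methods, one space serves for all $D$, $\delta$ and $\alpha$. If $\gamma<1$, take the $\ell^q$-sum of the spaces $X_m$, which is of class $(p,q,K)$. Compose $S$ with the projection onto $X_m$, and rescale the mapping instead of the norm. If $\gamma=1$, take $\ell^\infty$. It contains each $X_m$ isometrically, and non-expansive mappings into $\ell^\infty$ extend coordinate by coordinate.

**Remark 2.** Corollaries 1–3 determine the order of the attainable residual in the worst case over each class of spaces. We do not know whether the exponent $|1/r-1/2|$ is necessary in $L^r$ with its usual norm. The lower bounds do not cover methods that leave the linear span by using an explicit description of the norm. We also do not claim that the number of steps in Corollary 1 is optimal.

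## 3. Applications

We first return to zeros of a sum of two operators. Both the forward steps and the resolvents may now carry unrelated errors.

**Theorem 3.** *Let $X,q,\gamma$ be as in Case I or Case II. Let $A:X\to X$ be $L$-Lipschitz continuous and let $B$ be $m$-accretive. Assume that $A+B$ is accretive and has a zero within distance $D$ of $x_0$. Let $0<r\le1/(2L)$ and $N\ge2$, and let $k\ge1$ be an integer with $2^k\ge2\Lambda(\log N)^{\gamma}$. Put $y_n=x_0$ for $n<0$, and for $n\ge0$ let*
$$\begin{cases}x_n=\sum_{j=0}^\infty\pi_jy_{n-2^j},\qquad v_{n,0}=x_n,\\ v_{n,i+1}=J_r(x_n-rAv_{n,i}-e_{n,i})+e_{n,i}',\qquad0\le i<k,\\ y_n=v_{n,k},\end{cases}$$
*where $\|e_{n,i}\|+\|e_{n,i}'\|\le\delta$. Then*
$$\min_{0\le n<N}\|x_n-J_r(x_n-rAx_n)\|\le3\Lambda(\log N)^{\gamma}\big(DN^{-1/q}+2\delta\big).$$

**Proof.** For $x\in X$, the mapping $v\mapsto J_r(x-rAv)$ is a $\frac12$-contraction. Its fixed point $Sx$ satisfies $x\in Sx+r(A+B)Sx$. Since $A+B$ is accretive, $S$ is non-expansive, and its fixed points are the zeros of $A+B$. Moreover,
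$$\|v_{n,i+1}-Sx_n\|\le\tfrac12\|v_{n,i}-Sx_n\|+\delta.$$
Hence $\|y_n-Sx_n\|\le2^{-k}\|x_n-Sx_n\|+2\delta$, and Corollary 1(ii) applies. It remains to note that
$$\|x-J_r(x-rAx)\|\le\|x-Sx\|+\|Sx-J_r(x-rAx)\|\le\tfrac32\|x-Sx\|.\qquad□$$

For $0<2\delta\le D$ and $N=\lceil(D/\delta)^q\rceil$, the bound is of order $\delta\log^{\gamma}(D/\delta)$. This order is optimal in the sense of Corollary 2, as one sees by taking $B=0$, $A=I-S$ and $r=1/4$.

In a Hilbert space, $\gamma=0$ and $k$ is an absolute constant. If $A$ is monotone and Lipschitz only on a closed convex set $C\supset Dom(B)$, as in [6], then Theorem 3 applies to $A\circ Proj_C$, since this replacement does not change $A+B$. Taking $B$ to be a normal cone, a subdifferential, or the maximally monotone operator of a bifunction gives the corresponding estimate for the variational inequalities, minimization problems and equilibrium problems of [6, Section 3], without the additional fixed-point constraint.

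Finally, we consider the minimal displacement problem, which Goebel [19] introduced for Lipschitz mappings. A non-expansive mapping computed with bounded errors is non-expansive up to an additive constant. The next result gives the sharp order of the minimal displacement under that condition alone.

**Theorem 4.** *There are absolute constants $c_2,c_3>0$ such that the following holds for $0<2\delta\le D$. If $C$ is a non-empty convex set of diameter at most $D$ in a Banach space, and $T:C\to C$ satisfies*
$$\|Tx-Tx'\|\le\|x-x'\|+\delta,\qquad\forall x,x'\in C,$$
*then $\inf_{x\in C}\|x-Tx\|\le c_2\,\delta\log(D/\delta)$. Conversely, there are such a set $C$ and such a mapping $T$, with $C$ closed and $T$ Lipschitz, for which $\|x-Tx\|\ge c_3\,\delta\log(D/\delta)$ for all $x\in C$.*

**Proof.** We may assume that $0\in C\subset\ell^\infty(\Gamma)$ for some set $\Gamma$. For $x\in\ell^\infty(\Gamma)$, let $(S_1x)_i$ be the number
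$$\inf_{y\in C}\{(Ty)_i+\|x-y\|\},$$
truncated to $[-D,D]$. Then $S_1$ is non-expansive, and $\|S_1x-Tx\|\le\delta$ on $C$. The contraction $S=(1-\delta/D)S_1$ has a fixed point of norm at most $D$, and $\|Sx-Tx\|\le2\delta$ on $C$.

Run (3) from $x_0=0$ with $y_n=Tx_n$. The iterates stay in $C$. Theorem 1, applied to $S$ on $\ell^\infty(\Gamma)$ with $N=\lceil(D/\delta)^2\rceil$, gives
$$\min_{0\le n<N}\|x_n-Tx_n\|\le3\Lambda\delta\log N+2\delta.$$
This proves the upper bound.

For the converse, use the construction of Theorem 2 with $\gamma=1$ and $m=\lfloor\log_2(D/\delta)\rfloor$. The Lipschitz mapping $T=\widetilde S$ leaves invariant the closed convex set
$$C=\{(v,v):\|v_j\|\le2^j,\ 1\le j\le m\}\subset X_m.$$
By (16), the diameter of $C$ is at most $8\ell2^m$, and $\|x-Tx\|\ge c_0m$ on $C$. By (20), $\|Tx-Tx'\|\le\|x-x'\|+8\ell$. Multiplying the norm by $\delta/(8\ell)$ completes the proof. □
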